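\documentclass[11pt]{article}
\usepackage{fullpage,setspace,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\setstretch{1.2}
\title{Maximum bias and breakdown point of nearest neighbor correlation estimators in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the Azadkia--Chatterjee correlation can be moved by adding points chosen after the sample is seen. The covariate has an arbitrary density on $\R^d$, the response is continuous, and the sample size tends to infinity before $d$ does. In this regime we find the exact maximum bias curves. Although the influence function and the asymptotic expected sensitivity function are bounded uniformly in $d$, a proportion $1/d$ of added points makes independent variables look almost perfectly dependent, and a proportion of about $0.367/d$ erases perfect dependence. Both constants are sharp. With $k$ neighbors, the breakdown point stays away from zero if and only if $k$ is at least of order $d\log d$.
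\end{abstract}

\section{Introduction}
The influence function and the sensitivity function describe the response of an estimator to a very small amount of contamination. The maximum bias curve and the breakdown point describe its response to a positive proportion \cite{Hampel,DH}. For classical correlations, both kinds of measures are well understood \cite{CD,RR}. This paper concerns the second kind for Chatterjee-type correlations.

Let $(X,Y)$ have distribution $F$ on $\R^d\times\R$. Throughout, $X$ has a density $f$ and the \textit{c.d.f.} $F_Y$ is continuous. The dependence measure of Dette, Siburg and Stoimenov \cite{DSS},
\begin{equation*}
\xi=\frac{\int \mathrm{Var}[P(Y\geq t\mid X)]\,dF_Y(t)}{\int \mathrm{Var}[\mathbf{1}(Y\geq t)]\,dF_Y(t)},
\end{equation*}
is zero exactly under independence and one exactly when $Y$ is a function of $X$. Chatterjee (2021) gave a rank estimator of $\xi$ for $d=1$ \cite{Chatterjee}, and Azadkia and Chatterjee (2021) gave a nearest neighbor estimator for every $d$ \cite{AC}. For an \textit{i.i.d.} sample of size $n$, let $r_i$ be the rank of $Y_i$ and let $N_j(i)$ index the $j$th nearest neighbor of $X_i$. We consider
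\begin{equation}\label{xin}
\xi_n=\frac{6}{k(n^2-1)}\sum_{i=1}^n\sum_{j=1}^k\min(r_i,r_{N_j(i)})-\frac{2n+1}{n-1}.
\end{equation}
The case $k=1$ is the Azadkia--Chatterjee correlation. Versions with several neighbors were studied in \cite{DGS,LinHan}.

Zhang (2024) raised the question of whether Chatterjee's correlation is robust \cite{Zhang}. The sensitivity function ($SF$) at $(x,y)$ is $n+1$ times the change in an estimator caused by adding that point. Zhang introduced the limit of its mean, the asymptotic expected sensitivity function ($AESF$), and found it to be bounded for the rank estimator. We show that the same $AESF$ formula holds for the Azadkia--Chatterjee correlation in every dimension. However, the $AESF$ fixes the new point before the sample is drawn. The breakdown point of Donoho and Huber \cite{DH} lets the new points depend on the sample, and for a nearest neighbor statistic this makes a large difference.

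An added point acts on $\xi_n$ mainly by becoming the nearest neighbor of sample points. A point fixed in advance does this to one sample point on average, while the best single point does it to exponentially many in $d$. Neither number determines the breakdown point. Our main result is that, when a proportion of order $1/d$ is added, the best attainable average is asymptotic to $d/2$. Moreover, this rate is attained on \emph{every} subset of the sample, up to a negligible number of points. Here and below, $n\to\infty$ first and then $d\to\infty$. With $k=o(d\log d)$ neighbors, the rate is $kA$, where $A=A(d,k)\geq1$ solves
\begin{equation}\label{A}
A\log A=\frac{d\log d}{2k}.
\end{equation}
From this we obtain both maximum bias curves of $\xi_n$, uniformly over $F$. For $k=1$, the breakdown point under perfect dependence is asymptotic to $(2-2\sqrt{2/3})/d$. Thus a bounded, rank-based statistic suffers from the same $1/d$ decay as Maronna's M-estimators of scatter \cite{Maronna}.

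Section 2 states the geometric result, whose proof is in the Appendix. Section 3 derives the robustness properties of $\xi_n$. Section 4 discusses related work and the limitations of the results.

\section{Adding points to a nearest neighbor graph}
This section involves the covariates only. We say that an event holds \emph{with high probability} if its probability tends to one as $n\to\infty$, with $d$, $k$ and the distribution fixed.

\subsection{Definition and elementary examples}
Let $Z\subset\R^d$ be a finite set, which may depend on the sample. We write $a_i(Z)$ for the number of points of $Z$ among the $k$ nearest neighbors of $X_i$ in $\{X_1,\ldots,X_n\}\cup Z$. Added points are always required not to create ties, which can be arranged by an arbitrarily small perturbation.

We use the following standard law of large numbers (compare \cite{PY}). Let $\Pi$ be a Poisson process of unit intensity on $\R^d$, and let $h$ be a bounded measurable function of the part of a configuration lying in a fixed ball. Then
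\begin{equation}\label{lln}
\frac1n\sum_{i=1}^n h\Big(\big\{[nf(X_i)]^{1/d}(X_j-X_i):j\neq i\big\}\Big)\longrightarrow \E h(\Pi)\quad\text{in probability}.
\end{equation}
Indeed, $X_1$ and $X_2$ are almost surely distinct Lebesgue points at which $f>0$. Conditionally on them, the two rescaled configurations in the ball converge jointly in total variation to independent Poisson processes. Hence the mean of the left side converges and its variance tends to zero.

In the two examples below, $k=1$ and $\mathcal C(x)=\{i:a_i(\{x\})=1\}$.

\subsubsection*{Example 1: A point fixed in advance}
Suppose that $f$ is continuous and positive at $x$. Then
\begin{equation*}
\E|\mathcal C(x)|=n\int f(u)\big[1-P(|X-u|\leq|x-u|)\big]^{n-1}du\longrightarrow\int e^{-\vol B(0,|u|)}du=1.
\end{equation*}
To see this, fix a small $\delta>0$. On $|u-x|\leq\delta$, rescale and use dominated convergence. For $|u-x|>\delta$, the ball $B(u,|x-u|)$ contains a ball of radius $\delta/2$ inside $B(x,\delta)$, so these $u$ contribute an exponentially small amount.

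\subsubsection*{Example 2: The best single point}
Let $\kappa_d$ be the largest number of unit vectors in $\R^d$ with all pairwise angles greater than $60^\circ$. This strict kissing number grows exponentially in $d$ \cite{Wyner}. If $i,j\in\mathcal C(x)$, then $X_iX_j$ is the strictly longest side of the triangle $X_iX_jx$. Therefore $|\mathcal C(x)|\leq\kappa_d$.

Conversely, take $\kappa_d$ points close to such unit vectors, with no other point in $B(0,4)$. Their nearest neighbors lie within the group, and a point added near the origin becomes the nearest neighbor of all of them. Translated and rescaled groups of this kind are disjoint or equal. By (\ref{lln}), their number in the sample is of order $n$. So $\max_x|\mathcal C(x)|=\kappa_d$ with high probability.

\subsection{A positive proportion of points}
In high dimension, the groups of Example 2 are too rare to account for a noticeable share of the sample. The next theorem identifies the rate that can be sustained.

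\begin{Thm}\label{geo}
For every $\eta\in(0,1)$ there are constants $A_0$ and $C$, depending only on $\eta$, with the following property. Let $d,k\geq1$, let $A$ be given by (\ref{A}), and let $f$ be any density on $\R^d$. If $A\geq A_0$, then with high probability:
\begin{itemize}
\item[(i)] every finite set $Z$ satisfies
$$\sum_{i=1}^n a_i(Z)\leq(1+\eta)kA|Z|+\eta kn;$$
\item[(ii)] for every choice of $a_1,\ldots,a_n\in\{0,\ldots,k\}$, there is a set $Z$ with
$$kA|Z|\leq(1+\eta)\sum_{i=1}^n a_i\qquad\text{and}\qquad\sum_{i=1}^n[a_i-a_i(Z)]_+\leq\eta kn.$$
\end{itemize}
Without the restriction $A\geq A_0$, statement (i) holds with high probability with $C$ in place of $1+\eta$.
\end{Thm}

Note that $A\to\infty$ if and only if $k/(d\log d)\to0$, and that $A(d,1)\sim d/2$. For large $d$, therefore, about $2n/d$ added points are necessary and sufficient to become the nearest neighbors of almost the whole sample. The targets in (ii) may depend on the data in any way, in particular on the responses.

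\section{Application to Chatterjee-type correlations}
Write $U_i=F_Y(Y_i)$ and $U_{ij}=U_{N_j(i)}$. Let $U=F_Y(Y)$, and let $U,U'_1,\ldots,U'_k$ be conditionally \textit{i.i.d.} given $X$. With $U'=U'_1$, we have
\begin{equation*}
\E(U\wedge U')=\int\E[P^2(Y\geq t\mid X)]\,dF_Y(t),\qquad \xi=6\E(U\wedge U')-2.
\end{equation*}
As in the consistency proof of \cite{AC},
\begin{equation}\label{emp}
\frac1n\sum_{i=1}^n g(U_i,U_{i1},\ldots,U_{ik})\longrightarrow\E g(U,U'_1,\ldots,U'_k)\quad\text{in probability}
\end{equation}
for every continuous $g$. It suffices to check this for products $g=g_0\otimes\cdots\otimes g_k$. The degrees of the neighbor graph are bounded in terms of $d$ and $k$ \cite{Stone}, so the conditional variance given the covariates is $O(1/n)$. The conditional mean is the average of $\bar g_0(X_i)\prod_{j\geq 1}\bar g_j(X_{N_j(i)})$, where $\bar g_j(x)=\E[g_j(U)\mid X=x]$. The degree bound lets us replace each $\bar g_j$ by a bounded continuous function close to it in $L^1(f)$. Since neighbor distances tend to zero in probability, (\ref{emp}) follows. In particular, $\xi_n\to\xi$ in probability.

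\subsection{Influence and sensitivity functions}
We first compute the measures that involve a single point. The influence function ($IF$) is the derivative of $\xi$ at $\epsilon=0$ along $(1-\epsilon)F+\epsilon\Delta_{(x,y)}$, where $\Delta_{(x,y)}$ is a point mass.

\begin{Prop}\label{local}
Let $k=1$ and $v=F_Y(y)$. Then
$$\mathrm{IF}(x,y)=6v+6P(U\wedge U'>v)-12\E(U\wedge U').$$
If $f$ is continuous and positive at $x$, and the conditional law of $Y$ is weakly continuous at $x$, then
$$\mathrm{AESF}(x,y)=\mathrm{IF}(x,y)-6\int_0^1\big[\mathbf 1(u<v)-P(U>u\mid X=x)\big]^2du.$$
Thus $|\mathrm{IF}|\leq2$ and $|\mathrm{AESF}|\leq8$ in every dimension. If $X$ and $Y$ are independent, then with high probability $\sup_{x,y}|\mathrm{SF}(x,y)|$ is within $5$ of $6\kappa_d$.
\end{Prop}

\begin{proof}
Since $X$ has no atoms, contamination changes $\E[P^2(Y\geq t\mid X)]$ into $(1-\epsilon)\E[P^2(Y\geq t\mid X)]+\epsilon\mathbf 1(y\geq t)$. This is integrated against $(1-\epsilon)F_Y+\epsilon\Delta_y$. The other integrals in $\xi$ involve only the marginal of $Y$, whose single atom has mass $\epsilon$, so they equal $1/3+O(\epsilon^2)$ and $1/6+O(\epsilon^2)$. Differentiation gives the $IF$.

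Adding $(x,y)$ to the sample shifts the ranks above $y$, changes the normalization, creates an edge from $x$ to its nearest neighbor $X_{N(x)}$, and redirects the edges leaving $\mathcal C(x)$. By (\ref{emp}) and the Glivenko--Cantelli theorem, these four effects give
\begin{equation}\label{sf}
\tfrac16\mathrm{SF}(x,y)=P(U\wedge U'>v)-2\E(U\wedge U')+v\wedge U_{N(x)}+\sum_{i\in\mathcal C(x)}(U_i\wedge v-U_i\wedge U_{i1})+o_P(1).
\end{equation}
The remainder is bounded and uniform in $(x,y)$, because $|\mathcal C(x)|\leq\kappa_d$ and $U\wedge U'$ has no atoms.

For fixed $x$ as in the statement, all covariates involved in the third and fourth terms tend to $x$ in probability. By Example 1, the mean of these two terms tends to $2\E(U\wedge v\mid X=x)-\E(U\wedge U'\mid X=x)$. This equals $v$ minus the integral in the statement. The two bounds follow from $1/3\leq\E(U\wedge U')\leq1/2$ and $(1-v)^2\leq P(U\wedge U'>v)\leq1-v$.

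Under independence, the first three terms of (\ref{sf}) have a sum in $[-2/3,1/3]$, and the fourth is at most $\kappa_d$ in absolute value. For any $\delta>0$, with high probability some group in Example 2 has all its $U_i$ above $1-\delta$. Taking $x$ near its center and $y\to-\infty$ brings the fourth term below $-(1-\delta)\kappa_d$.
\end{proof}

After expanding the square, the $AESF$ is the expression obtained in \cite{Zhang} for Chatterjee's rank estimator. See also \cite{DetteHan} for the efficient influence function of $\xi$.

\subsection{Maximum bias and breakdown point}
For $0\leq\epsilon<1$, let $\xi_n^+(\epsilon)$ and $\xi_n^-(\epsilon)$ be the largest and smallest values of (\ref{xin}) over all samples obtained by adding $m$ points, with $m/(n+m)\leq\epsilon$. Put
$$\Gamma_j^+=(U-U'_j)_+,\qquad \Gamma_j^-=U\wedge U'_j,$$
and define, for $p\geq0$,
\begin{equation}\label{H}
H^\pm(p)=\min_{0\leq t\leq1}\Big\{pt+\E\max_{0\leq a\leq k}\frac1k\sum_{j=k-a+1}^k(\Gamma_j^\pm-t)\Big\}.
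\end{equation}
These functions are nondecreasing and $1$-Lipschitz. For $p\geq1$ they equal $\E\Gamma_1^\pm$, so that $\xi+6H^+(p)=1$ and $\xi-6H^-(p)=-2$. For $k=1$ and $p\leq1$, $H^\pm(p)$ is the integral over $[1-p,1]$ of the quantile function of $\Gamma_1^\pm$.

\begin{Thm}\label{bias}
For every $\eta>0$ there are constants $A_0$ and $C$, depending only on $\eta$, such that the following holds whenever $X$ has a density and $F_Y$ is continuous. If $A\geq A_0$, then with high probability
$$\sup_{0\leq\epsilon<1}\Big|\xi_n^\pm(\epsilon)-\big[\xi\pm6H^\pm(A\epsilon)\big]\Big|\leq\eta.$$
For arbitrary $d$ and $k$, with high probability $|\xi_n^\pm(\epsilon)-\xi|\leq\eta+CA\epsilon$ for all $\epsilon$.
\end{Thm}

\begin{proof}
Let $\Gamma_{ij}^+=(U_i-U_{ij})_+$ and $\Gamma_{ij}^-=U_i\wedge U_{ij}$. For $\mathbf a\in\{0,\ldots,k\}^n$, put
$$S^\pm(\mathbf a)=\frac1{kn}\sum_{i=1}^n\sum_{j>k-a_i}\Gamma_{ij}^\pm,\qquad H_n^\pm(p)=\max\Big\{S^\pm(\mathbf a):\sum_i a_i\leq pkn\Big\}.$$
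Allowing each $a_i$ to be randomized gives a linear program with one linking constraint. An optimal vertex randomizes at most one index, so the value changes by at most $1/n$. By duality, the value of the linear program is (\ref{H}) with the expectation replaced by a sample average. The expression being averaged is $1$-Lipschitz in $t$. Hence (\ref{emp}) gives $\sup_p|H_n^\pm(p)-H^\pm(p)|\to0$ in probability.

Now add at most $m$ points, with covariates $Z$. In the enlarged sample, the normalized rank of any response $y$ is $F_Y(y)+O(m/n)+o_P(1)$. The edges leaving the added points contribute $O(m/n)$ to (\ref{xin}). The point $X_i$ loses its $a_i(Z)$ farthest neighbors, and each lost term $U_i\wedge U_{ij}$ is replaced by a number in $[0,U_i]$. The upper endpoint is approached, for all terms at once, by making every added response very large. The lower endpoint is approached by making them very small. So for a given $Z$, the extreme values of the estimator are
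\begin{equation}\label{extreme}
\xi\pm6S^\pm(\mathbf a(Z))+O(m/n)+o_P(1),
\end{equation}
uniformly in $Z$, with an absolute implied constant.

Apply Theorem \ref{geo} with a small $\eta'$. Let $\epsilon\leq2/A$ and $m=\lfloor\epsilon n/(1-\epsilon)\rfloor$, so that $Am/n=A\epsilon+O(1/A)+o(1)$. By (i), every $Z$ with $|Z|\leq m$ satisfies
$$S^\pm(\mathbf a(Z))\leq H_n^\pm\big((1+\eta')Am/n+\eta'\big).$$
For the reverse inequality, apply (ii) to a maximizer in $H_n^\pm(p)$, where $p=Am/[(1+\eta')n]$. The resulting set has $|Z|\leq m$. Since $0\leq\Gamma_{ij}^\pm\leq1$, it satisfies $S^\pm(\mathbf a(Z))\geq H_n^\pm(p)-\eta'$.

This proves the first assertion for $\epsilon\leq2/A$, with an error $O(\eta'+1/A)+o_P(1)$. It extends to larger $\epsilon$ by monotonicity, because the estimator always lies in $[-2-3/(n-1),1]$. The second assertion follows from (\ref{extreme}) and the last statement of Theorem \ref{geo} when $\epsilon\leq1/2$, and from boundedness when $\epsilon>1/2$.
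\end{proof}

For the Azadkia--Chatterjee correlation the curves take a simple form.

\begin{Cor}
Let $k=1$, $\eta>0$ and $c_0=2-2\sqrt{2/3}\approx0.367$. If $d$ exceeds a constant depending only on $\eta$, then for every $F$ as in Theorem \ref{bias}, with high probability
$$\xi_n^+(1/d)\geq1-\eta\qquad\text{and}\qquad\xi_n^-(c_0/d)\leq\eta.$$
If $X$ and $Y$ are independent, then with high probability
$$\sup_{0\leq s\leq1}\big|\xi_n^+(s/d)-(3s-2s^{3/2})\big|\leq\eta.$$
\end{Cor}

\begin{proof}
We use $A\sim d/2$. By symmetry $P(U>U')\leq1/2$, so $H^+(1/2)=\E\Gamma_1^+$. The quantile function $q$ of $U\wedge U'$ satisfies $q(u)\leq u$, so
$$\xi-6H^-(p)=6\int_0^{1-p}q(u)\,du-2\leq3(1-p)^2-2.$$
The right side vanishes at $p=c_0/2$. Under independence, $P(\Gamma_1^+>t)=(1-t)^2/2$. Hence $6H^+(s/2)=6\int_0^{s/2}(1-\sqrt{2u})\,du=3s-2s^{3/2}$.
\end{proof}

The breakdown point of a correlation is commonly taken to be the contamination needed to bring perfectly dependent data down to zero \cite{RR}. Accordingly, let $\epsilon_n^*=\inf\{\epsilon:\xi_n^-(\epsilon)\leq0\}$, with $\inf\emptyset=1$.

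\begin{Cor}\label{bp}
In the setting of Theorem \ref{bias}, let $Y$ be a measurable function of $X$. Given $\eta>0$, if $A$ exceeds a constant depending only on $\eta$, then with high probability
$$\big|A\epsilon_n^*-(1-\sqrt{2/3})\big|\leq\eta.$$
There is also an absolute constant $c>0$ such that $\epsilon_n^*\geq c/A$ with high probability, for all $d$ and $k$. Consequently, with $k=k(d)$, the asymptotic breakdown point is bounded away from zero in $d$ if and only if
$$\liminf_{d\to\infty}\frac{k(d)}{d\log d}>0.$$
\end{Cor}

\begin{proof}
Here $\xi=1$ and $\Gamma_j^-=U$ for all $j$. For every $k$ and $p\leq1$, this gives $\xi-6H^-(p)=3(1-p)^2-2$, which decreases strictly through zero at $p=1-\sqrt{2/3}$. The lower bound is the second part of Theorem \ref{bias} with $\eta=1/2$.
\end{proof}

\subsection{Chatterjee's rank correlation}
For comparison, take $d=1$ and Chatterjee's estimator $1-3\sum_i|r_{(i+1)}-r_{(i)}|/(n^2-1)$, in which the response ranks are listed in increasing order of $X$. Let $Y$ be a function of $X$. The estimator tends to one almost surely \cite{Chatterjee}, so the sum is $o(n^2)$. It follows that, uniformly over response levels, only $o(n)$ consecutive pairs straddle a given level.

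Add $m\leq n$ points. At most $2m$ consecutive pairs contain an added point, and at most $2\min(t,n+m-t)$ pairs straddle the level between ranks $t$ and $t+1$. The new sum is therefore at most
$$\sum_{t=1}^{n+m-1}2\min(m,t,n+m-t)+o(n^2)=2mn+o(n^2).$$
This is attained by placing a very large response immediately to the right of each of the $m$ smallest responses. The lower bias curve is thus $1-6\epsilon(1-\epsilon)$ for $\epsilon\leq1/2$, and the asymptotic breakdown point is $(3-\sqrt3)/6\approx21\%$. For this estimator, the favorable conclusion suggested by the $AESF$ in \cite{Zhang} does extend to substantial contamination.

\section{Discussion and conclusions}
Three different scales describe the robustness of the Azadkia--Chatterjee correlation. Its $IF$ and $AESF$ are of order one. The supremum of its $SF$ can be exponential in $d$. Its maximum bias curves change over contamination levels of order $1/d$. Averaging over more neighbors restores a dimension-free breakdown point, but only when their number reaches the order $d\log d$.

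The closest earlier finding we know of is that of Leyder, Raymaekers and Rousseeuw \cite{LRR}, who showed that distance correlation can combine a bounded influence function with breakdown under one remote outlier. The mechanism here is different, since the added covariates lie among the data and the responses enter only through ranks. Ke and Avella Medina \cite{Ke} study, for other estimators, the contamination needed to produce a prescribed change. In geometric probability, Newman, Rinott and Tversky \cite{NRT} showed that the in-degree of a typical point in the nearest neighbor graph of a Poisson process becomes Poisson with mean one as $d\to\infty$. Theorem \ref{geo} concerns optimally placed points instead. Overfull balls in a Poisson process also arise in the study of multiple packings, where first moment bounds are used for a fixed number of points per ball \cite{ZV}. In our problem that number grows with $d$, and overfull balls must be found inside every large subset.

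The results have several limitations. The sample size needed for the asymptotics depends on $d$, $k$ and $F$, and may be very large. We consider the addition of points and not their replacement. The construction is not claimed to be computationally efficient in $d$. Finally, when $k$ is of exact order $d\log d$, we determine the breakdown point only up to a constant factor.

\section*{Appendix: Proof of Theorem \ref{geo}}
We write (\ref{A}) as $kA\log A=(d\log d)/2$. In particular, a large $A$ forces $d$ to be large and $kA\leq d\log d$. All balls are closed. Let $\rho_n(x,v)$ be the radius of a ball of volume $v/[nf(x)]$.

\subsection*{A.1 Proof of (i) and of the last statement}
Fix $T\geq2$ and $\theta>1$. Put $D=\theta kA/(1-2T^{-2})$ and $\rho_i=\rho_n(X_i,Tk)$. Call $i$ \emph{ordinary} if both of the following hold:
\begin{itemize}
\item the $k$th nearest neighbor of $X_i$ in the original sample is within distance $\rho_i$;
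\item every ball of radius $\rho_i$ containing $X_i$ contains fewer than $D$ other sample points.
\end{itemize}
Given $z\in Z$, consider the ordinary points that have $z$ among their $k$ nearest neighbors. Each satisfies $|X_i-z|\leq\rho_i$. The ball about $z$ with the largest of these radii contains them all, so there are at most $D+1$ of them. Therefore
\begin{equation}\label{count}
\sum_i a_i(Z)\leq(D+1)|Z|+k\,\#\{i\text{ not ordinary}\}.
\end{equation}
By (\ref{lln}), it remains to bound the probabilities that the two conditions fail for $\Pi$. The volume of the ball reaching the $k$th nearest point has mean $k$, so the first fails with probability at most $1/T$.

For the second, rescale so that balls of radius one contain $Tk$ points on average. Suppose that $|z|\leq1$ and $B(z,1)$ contains at least $D$ points. Let $w$ be uniform on $B(0,d^{-1/2})$. For each of these points $u$, we have $\E\langle u-z,w\rangle^2\leq d^{-2}$. So with probability at least $1-T^{-2}$,
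$$|u-z-w|^2\leq1+(1+2T)/d=:R^2.$$
By Markov's inequality, for at least half of the values of $w$, the ball $B(z+w,R)$ contains at least $(1-2T^{-2})D=\theta kA$ points. The centers of such balls then fill at least a fraction $2^{-d-1}d^{-d/2}$ of $B(0,2)$.

The count in a fixed ball of radius $R$ is Poisson with mean at most $Te^{T+1/2}k$. A Poisson variable with mean $\lambda$ is at least $x$ with probability at most $(e\lambda/x)^x$. By Fubini's theorem and Markov's inequality, the second condition fails with probability at most
\begin{equation}\label{tail}
2^{d+1}d^{d/2}\Big(\frac{C_T}{\theta A}\Big)^{\theta kA},\qquad C_T=Te^{T+3/2}.
\end{equation}

For (i), take $\theta=1+\eta/3$, and take $T\geq3/\eta$ so large that $\theta/(1-2T^{-2})\leq1+2\eta/3$. For large $A$, we have $D+1\leq(1+\eta)kA$, and the logarithm of (\ref{tail}) is at most $(d+1)\log2-(\theta-1)(d\log d)/4$. So (\ref{tail}) is below $\eta/3$ for large $A$, and (\ref{count}) gives (i).

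For arbitrary $d$ and $k$, keep this $T$ and take $\theta\geq eC_T$. The logarithm of (\ref{tail}) is then at most
$$(d+1)\log2-(\theta-1)(d\log d)/2-\theta\leq2\log2-\theta.$$
A large $\theta$, depending only on $\eta$, gives the last statement of the theorem. \qed

\subsection*{A.2 Overfull balls in an independent sample}
To prove (ii), we first show that an independent sample contains many overfull balls. We plant clusters, use the second moment method to show that one cluster is hard to detect, and then remove the planted points one at a time, in the manner of Lindeberg's replacement argument. The density is not assumed smooth at any scale, which will be needed in Section A.3.

\begin{Lem}\label{plant}
Let $B(z)$ denote the ball of volume $V$ centered at $z$. Let $\nu\leq M$ be a probability density on $\R^d$, put $p_z=\int_{B(z)}\nu$, and suppose that $\vol\{z:p_z>0\}\leq2$. Let $\ell,G,b_0$ be positive integers and let $\gamma\in(0,1)$. Suppose that, for some $\sigma>0$,
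\begin{equation}\label{second}
\sigma^d\Big(1+\frac{\ell}{\gamma b_0V}\Big)^{\ell}+\exp\Big(\frac{\ell^2Me^{-d\sigma^2/8}}{\gamma^2b_0V}\Big)-1\leq\gamma^2.
\end{equation}
Let $\Phi$ be the largest number of points that $G$ balls of volume $V$ can cover, among $b_0+G\ell$ independent points with density $\nu$. Then $\E\Phi\geq(1-5\gamma)G\ell$.
\end{Lem}

\begin{proof}
Generate a cluster by drawing a center $z$ with density $p_z/V$, and then $\ell$ independent points from $\nu$ conditioned on $B(z)$. If $W$ is one of these points, then $(W,z)$ has density $\nu(w)\mathbf 1[z\in B(w)]/V$. So $W$ has density $\nu$, and given $W=w$, the center is uniform on $B(w)$. Call $z$ \emph{good} if $p_z\geq\gamma V$. The center fails to be good with probability at most $2\gamma$.

Take $j\leq\ell-1$ other points of the cluster together with $b_0$ independent background points from $\nu$, and list them in uniformly random order. Given $W=w$, the density of this list relative to $\nu^{\otimes(b_0+j)}$ is
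$$\Lambda_w=\frac1V\int_{B(w)}L_z\,dz,\qquad L_z(u_1,\ldots,u_{b_0+j})=\E_I\prod_{i\in I}\frac{\mathbf 1[u_i\in B(z)]}{p_z},$$
where $I$ is a uniform $j$-subset of the indices. Write $\E_0$ for expectation under the product law. With $I'$ an independent copy of $I$ and $q=(p_zp_{z'})^{-1}\int_{B(z)\cap B(z')}\nu$, we have
$$\E_0(L_zL_{z'})=\E q^{|I\cap I'|}\leq\E(1+q)^{|I\cap I'|}\leq\sum_{l=0}^j\binom jl\Big(\frac{qj}{b_0+j}\Big)^l\leq\Big(1+\frac{q\ell}{b_0}\Big)^\ell.$$

Let $r$ be the radius of the balls, and let $z$ and $z'$ be good. Then $q\leq1/(\gamma V)$. If $|z-z'|>\sigma r$, the intersection of the two balls is empty or lies in a ball of radius $r(1-\sigma^2/4)^{1/2}$. In that case $q\leq Me^{-d\sigma^2/8}/(\gamma^2V)$. Two independent uniform points of $B(w)$ are within distance $\sigma r$ with probability at most $\sigma^d$.

Let $\tilde\Lambda_w$ be the part of $\Lambda_w$ coming from good centers. Its mean is $g(w)=P(z\text{ is good}\mid W=w)$. By the preceding bounds, its variance is at most the left side of (\ref{second}). Hence $\E_0|\Lambda_w-1|\leq\gamma+2[1-g(w)]$, and
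\begin{equation}\label{tv}
\int\E_0|\Lambda_w-1|\,\nu(w)\,dw\leq5\gamma.
\end{equation}

Now start from $b_0$ background points and $G$ independent clusters. For this configuration, $\Phi\geq G\ell$. Replace the cluster points one at a time by fresh independent points from $\nu$. When a point $W$ is replaced, the other points consist of the background, the $j$ remaining points of its cluster, and points independent of all of these and of $W$. Condition on the last group. Since $\Phi$ is symmetric, it is then a function $\Phi(W,\mathbf u)$ of $W$ and the randomly ordered list $\mathbf u$.

The function $\Psi(w,\mathbf u)=\Phi(w,\mathbf u)-\int\Phi(w',\mathbf u)\nu(w')\,dw'$ satisfies $|\Psi|\leq1$ and has mean zero under the product law. By (\ref{tv}), its actual mean is at most $5\gamma$. So each of the $G\ell$ replacements lowers $\E\Phi$ by at most $5\gamma$, and after the last one all points are independent.
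\end{proof}

\subsection*{A.3 Overfull balls in every subset}
A union bound over subsets requires an exponentially small probability with an arbitrarily large rate. We obtain it by conditioning an exchangeable sequence on an initial segment, so that the next block is nearly independent. This idea comes from correlation rounding \cite{RT} and entropy proofs of de Finetti's theorem \cite{GK}.

We also use Marton's transportation inequality \cite{Marton} (see \cite[Chapter 8]{BLM}) in the following form. If $P$ is a product measure on $b$ coordinates and $\Phi$ changes by at most one when a coordinate is changed, then for any probability measure $Q$,
\begin{equation}\label{marton}
|\E_Q\Phi-\E_P\Phi|\leq\sqrt{b\,\mathrm{KL}(Q\,\|\,P)/2}.
\end{equation}

\begin{Lem}\label{ld}
Fix $\gamma\in(0,1/12)$, $K\geq1$ and $\tau>0$. There is a constant $A_1=A_1(\gamma,K,\tau)$ such that the following holds if $A\geq A_1$. Let $E\subset\R^d$ be compact with volume one, and draw $s$ independent uniform points from $E$. For all sufficiently large $s$, the probability that every ball of volume $\tau k/s$ contains fewer than $(1-12\gamma)kA$ of the points is at most $e^{-Ks}$.
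\end{Lem}

\begin{proof}
Put $V=\tau k/s$, $M=e^{3K/\gamma}+1$, and
$$J=\lceil K/\gamma^2\rceil,\quad b=\lfloor s/(2J)\rfloor,\quad \ell=\lfloor(1-\gamma)kA\rfloor,\quad G=\lfloor b/(2\ell)\rfloor,\quad b_0=b-G\ell.$$
For large $A$ we have $\ell\geq(1-2\gamma)kA$. For large $s$ we have $b_0V\geq\tau k/(5J)$ and $G\ell\geq2b/5$. By compactness, the centers of the balls of volume $V$ meeting $E$ also fill a volume of at most two for large $s$.

We check (\ref{second}) with $\sigma^2=32(\log d)/d$. The logarithm of its first term is at most
$$-\frac d2\big[\log d-\log(32\log d)\big]+(1-\gamma)kA\log\Big(1+\frac{5JA}{\gamma\tau}\Big)=-\big[\gamma+o(1)\big]\frac{d\log d}2$$
as $A\to\infty$. The argument of the exponential in (\ref{second}) is at most a constant times $(d\log d)^2d^{-4}$. So for large $A$, and then large $s$, Lemma \ref{plant} applies to every density on $E$ bounded by $M$.

Suppose that the event in the statement has probability greater than $e^{-Ks}$. Let $(W_1,\ldots,W_s)$ have the law of the sample conditioned on this event. This law is exchangeable, and its Kullback--Leibler divergence from the uniform law is less than $Ks$. For $0\leq t<s$, let $\mu_t$ be the conditional density of $W_{t+1}$ given $W_1,\ldots,W_t$, and put
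$$e_t=\E\int_E\mu_t\log\mu_t\geq0.$$
The chain rule gives $\sum_te_t\leq Ks$. By exchangeability and the fact that conditioning reduces entropy, $e_t$ is nondecreasing. Hence $e_t\leq2K$ for $t\leq s/2$, and some $t\in\{0,b,\ldots,(J-1)b\}$ satisfies
$$e_{t+b}-e_t\leq2K/J\leq2\gamma^2.$$

Fix this $t$, and let $Q$ be the conditional law of $(W_{t+1},\ldots,W_{t+b})$ given $W_1,\ldots,W_t$. Every marginal of $Q$ equals $\mu_t$. Therefore
$$\E\,\mathrm{KL}(Q\,\|\,\mu_t^{\otimes b})=\sum_{j=0}^{b-1}(e_{t+j}-e_t)\leq2\gamma^2b.$$
Let $\Phi$ be the largest number of points of the block covered by $G$ balls of volume $V$. By (\ref{marton}) and Jensen's inequality, replacing $Q$ by $\mu_t^{\otimes b}$ changes the overall mean of $\Phi$ by at most $\gamma b$.

Next we truncate $\mu_t$. Put $\omega=\int(\mu_t-e^{3K/\gamma})_+$ and $\nu=\min(\mu_t,e^{3K/\gamma})+\omega\mathbf 1_E$. Then $\nu$ is a density on $E$ bounded by $M$, and its total variation distance from $\mu_t$ is at most $\omega$. Since $x\log x\geq-1$,
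$$\E\omega\leq\frac{e_t+1}{3K/\gamma}\leq\gamma.$$
Coupling coordinate by coordinate shows that replacing $\mu_t^{\otimes b}$ by $\nu^{\otimes b}$ changes the mean by at most another $\gamma b$. Lemma \ref{plant} now gives
$$\E\Phi(W_{t+1},\ldots,W_{t+b})\geq(1-5\gamma)G\ell-2\gamma b\geq(1-10\gamma)G\ell>(1-12\gamma)GkA.$$
This is a contradiction, because on the conditioning event each of the $G$ balls contains fewer than $(1-12\gamma)kA$ points.
\end{proof}

\subsection*{A.4 Proof of (ii)}
Let $\delta=\eta/7$. We apply Lemma \ref{ld} with $\gamma=\delta/12$, $K=1+\log(2e/\delta)$ and $\tau=\delta^2$, so that $A_1$ depends only on $\eta$.

Choose finitely many compact sets $E_l\subset\{2^l\leq f<2^{l+1}\}$, $l\in\mathbb Z$, of positive volume and with total probability greater than $1-\delta$. Put
$$s_l=\lceil\delta n2^l\vol(E_l)\rceil,\qquad V_l=\delta^2k\vol(E_l)/s_l.$$
For $x\in E_l$, a ball of volume $V_l$ has radius at most $\rho_n(x,2\delta k)$.

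Call a set of $s_l$ points of $E_l$ \emph{sparse} if every ball of volume $V_l$ contains fewer than $(1-\delta)kA$ of them. Rescale $E_l$ to have volume one and use Lemma \ref{ld}. The probability that the sample contains a sparse subset of $E_l$ is at most
$$\binom n{s_l}\big[2^{l+1}\vol(E_l)\big]^{s_l}e^{-Ks_l}\leq(2e/\delta)^{s_l}e^{-Ks_l}=e^{-s_l}.$$
So with high probability there is no sparse subset for any $l$, and at most $\delta n$ sample points lie outside the sets $E_l$. We work on this event.

Take any $S\subset\{1,\ldots,n\}$. As long as $s_l$ of its points remain in $E_l$, some ball of volume $V_l$ contains at least $(1-\delta)kA$ of the remaining points there. Record its center and remove those points. Since $\sum_ls_l\leq2\delta n$ for large $n$, this procedure records at most $|S|/[(1-\delta)kA]$ centers and removes all but at most $3\delta n$ points of $S$. Each removed point $X_i$ is within distance $\rho_n(X_i,2\delta k)$ of its center.

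Given $a_1,\ldots,a_n$, apply the procedure separately to $S_j=\{i:a_i\geq j\}$ for $j=1,\ldots,k$. Let $Z$ consist of all the recorded centers, slightly perturbed to make them distinct and to remove ties. Then
$$kA|Z|\leq\frac1{1-\delta}\sum_ia_i\leq(1+\eta)\sum_ia_i.$$

Let $b_i\leq a_i$ be the number of sets $S_j$ from which $i$ was removed, so that $\sum_i(a_i-b_i)\leq3\delta kn$. The ball of radius $\rho_n(X_i,3\delta k)$ about $X_i$ contains at least $b_i$ points of $Z$. If it contains $c_i$ other sample points, then
$$a_i(Z)\geq\min(b_i,(k-c_i)_+)\geq b_i-\min(c_i,k).$$
By (\ref{lln}), $n^{-1}\sum_i\min(c_i,k)$ converges in probability to a limit of at most $3\delta k$. The numbers $c_i$ do not depend on the targets. Hence, with high probability and simultaneously for all targets,
$$\sum_i[a_i-a_i(Z)]_+\leq3\delta kn+4\delta kn=\eta kn.$$
This proves (ii). \qed

\end{document}
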